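\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage[algo2e,ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PB}{\mathsf{PessimisticBoost}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{openquestion}{Open Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Samples, Rounds and Attempts:\\ A Tight Tradeoff for On-Demand Sampling with Verifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

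\begin{abstract}
We determine how many rounds of adaptive sampling are needed to learn one predictor for $k$ distributions when a prompt may have many correct answers. Each example is a prompt with a verifier, some hypothesis in a class of dimension $d$ is always accepted, and the predictor gets $\ell$ attempts per prompt. For every fixed $\ell$, every $r\ge\ell$ and all sufficiently small $\eps$, the optimal sample complexity of an $r$-round algorithm is
\[
\widetilde\Theta\left(\frac1\eps\left(d+k+\frac{d\,k^{1/\ell}}{r^{\ell+1}}\right)\right).
\]
For $d\ge k$, near-optimal sample complexity therefore takes $\widetilde\Theta(\sqrt k)$ rounds with one attempt, $\widetilde\Theta(k^{1/6})$ with two, and $\widetilde\Theta(k^{1/(\ell(\ell+1))})$ in general, although the data contain no noise. The lower bound holds against all algorithms. The same formula governs realizable binary classification by randomized majority votes of $2\ell-1$ hypotheses. We also prove a dichotomy for compact families of verifiers that are closed under conjunction: $O(\log k)$ rounds suffice if the Helly number is finite, and otherwise the formula above is tight for that family.
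\end{abstract}

\section{Introduction}

A model that must work in many environments is often trained on data collected in stages. One trains, finds the environments in which the model fails, collects more data from them, and repeats. Multi-distribution learning (MDL)~\cite{BHPQ17,HJZ22} quantifies the benefit. With $k$ data sources and a realizable class of dimension $d$, error $\eps$ on every source costs about $dk/\eps$ samples if the data are ordered in advance, and about $(d+k)/\eps$ if they are ordered on demand. The price is time, since each stage waits for the previous one.

Haghtalab, Montasser and Qiao~\cite{HMQ25} asked how many stages are necessary. For realizable binary classification they showed that $r$ rounds incur an overhead of $k^{\Theta(1/r)}$, so that about $\log k$ rounds are enough. For the agnostic case they gave an $\widetilde O(\sqrt k)$-round algorithm and proved polynomial lower bounds in an oracle model, Optimization via On-Demand Sampling (OODS). They left open whether such a barrier applies to learners that may use their samples in any way.

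The logarithmic bound relies on a majority vote, and hence on each instance having one correct label. A vote among ten different correct programs, proofs or plans returns nothing useful. In such tasks correctness is decided by a verifier, and the predictor is often allowed a few attempts, as in the pass@$\ell$ metric~\cite{Chen21}. We therefore ask:
\begin{quote}\centering\emph{how much adaptivity does on-demand sampling need when answers cannot be merged by a vote, and how much of it can be replaced by extra attempts at test time?}\end{quote}

\paragraph{Our Contributions and Results}
We answer both questions up to polylogarithmic factors; see Table~\ref{table:results}.

With one attempt, the optimal $r$-round sample complexity is $\widetilde\Theta((d+k+dk/r^2)/\eps)$. For $d\ge k$, a sample overhead of $s$ thus requires $\widetilde\Theta(\sqrt{k/s})$ rounds. This is the quantity in the box lower bound for OODS in~\cite{HMQ25}. Here it holds for a noise-free learning problem, against every algorithm and every randomized improper predictor, and it is attained.

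Further attempts help quickly. With $\ell$ attempts the exponent of the round complexity is $1/(\ell(\ell+1))$, which runs through $1/2,1/6,1/12,\ldots$. Our bounds are explicit in $\ell$. They show that the round complexity becomes polylogarithmic at $\ell=\Theta(\sqrt{\log k/\log\log k})$ (Corollary~\ref{cor:threshold}).

The results also apply to realizable binary classification, where they give the tradeoff among samples, rounds and the size of the majority vote (Corollary~\ref{cor:binary}). Finally, for compact families of verifiers closed under conjunction, we show that the Helly number decides between logarithmic and polynomial round complexity (Theorem~\ref{thm:helly}).

The upper bound uses an unusual learning rule: among mixtures of hypotheses that fit the training data, choose the one with the \emph{largest} truncated validation error. The lower bound hides a chain of tests among the sources, and uses nested linear measurements to prevent the learner from entering the chain in the middle.

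\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Sample Complexity & Rounds & Reference\\
\midrule
Binary, any predictor & $\widetilde O((dk^{2/r}+k)/\eps)$ & $r$ & \cite{HMQ25}\\
Binary, any predictor & $\widetilde\Omega(dk^{1/r}/(r\eps))$ & $r$ & \cite{HMQ25}\\
\midrule
Verifiers, one attempt & $\widetilde\Theta((d+k+dk/r^2)/\eps)$ & $r$ & Theorems \ref{thm:upper-informal} and \ref{thm:lower-informal}\\
Verifiers, $\ell$ attempts & $\widetilde\Theta((d+k+dk^{1/\ell}/r^{\ell+1})/\eps)$ & $r\ge\ell$ & Theorems \ref{thm:upper-informal} and \ref{thm:lower-informal}\\
Binary, $2\ell-1$ voters & $\widetilde\Theta((d+k+dk^{1/\ell}/r^{\ell+1})/\eps)$ & $r\ge2\ell-1$ & Corollary \ref{cor:binary}\\
Helly number $\eta$ & $\widetilde O(\eta^3(d+k)/\eps)$ & $O(\eta\log k)$ & Theorem \ref{thm:helly}\\
\bottomrule
\end{tabular}
\caption{Samples and rounds in realizable MDL. The parameter $\ell$ is a constant. The new lower bounds assume $\eps\le(4\ell r)^{-\ell}/4$; a condition of this kind is necessary (Remark~\ref{rem:eps}).}
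\label{table:results}
\end{table}

\subsection{Related Work}

\paragraph{Multi-Distribution Learning}
Realizable binary MDL has near-optimal algorithms with $O(\log k)$ rounds~\cite{BHPQ17,CZZ18,NZ18}, all of which output majority votes. Haghtalab, Jordan and Zhao~\cite{HJZ22} formulated MDL for general bounded losses and solved it for finite classes with fully sequential sampling. Agnostic VC classes were treated in~\cite{ZZCDL24,Peng24}, and bounded label noise in~\cite{HSJ26}. The closest work to ours is~\cite{HMQ25}. We use its model of rounds, and our hard instance borrows two of its ingredients: linear functions over a finite field, and a hidden sequence of critical sources. Its lower bound against all algorithms is $\Omega(\log k/\log\log k)$ rounds.

\paragraph{Multiple Correct Answers}
Learning with sets of correct answers has been studied online~\cite{RST24}, from demonstrations~\cite{Joshi25}, and in the PAC model~\cite{HMPSW26}. For list prediction see~\cite{CP23}. These works concern a single data source. Helly-type numbers govern the cost of proper learning~\cite{BHMZ20} and the power of randomization under set-valued feedback~\cite{RST24}.

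\paragraph{Techniques}
Doubling the weight of a violated constraint is the method of boosting and of Clarkson~\cite{Cla95}. Using a second potential to bound the number of large violations is the pattern of width reduction~\cite{CKMST11}. Our potential is different, and it has to be controlled from samples. We pay for reusing a validation set by a description-length argument, as in~\cite{DFHPRR15}. The lower bound is a form of pointer chasing~\cite{NW93}, which was applied to continual learning in~\cite{CPP22}. Its prefix measurements resemble tree codes~\cite{Sch96}.

\section{Preliminaries}

\paragraph{MDL with Verifiers}
Let $\calX$ be a set of prompts, $\calY$ a set of answers and $\calH\subseteq\calY^\calX$ a hypothesis class. We take $\calX$ and $\calH$ to be countable to avoid questions of measurability. A \emph{verifier} is a set $C\subseteq\calY$ of acceptable answers, taken from a known family $\calC$. An \emph{example} is a pair $z=(x,C)$, and $h$ \emph{errs} on it if $h(x)\notin C$. Throughout, $d\ge1$ is an upper bound on the VC dimension of the error sets $\{z:h\text{ errs on }z\}$, $h\in\calH$. This dimension is at most $\log_2|\calH|$. For binary labels and singleton verifiers it is the usual VC dimension.

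There are $k$ unknown distributions $D_1,\ldots,D_k$ over examples, called \emph{sources}. Let $L_i(h)$ be the probability that $h$ errs on $z\sim D_i$. We assume \emph{realizability}: some $h^\star\in\calH$ has $L_i(h^\star)=0$ for all $i$. For $V\subseteq\calH$, let $\Delta(V)$ be the set of finitely supported distributions on $V$, and put $L_i(p)=\Ex_{h\sim p}L_i(h)$.

The model covers realizable problems with any loss in $[0,1]$. Draw a uniform threshold in $[0,1]$ and accept the answers whose loss does not exceed it. Then $d$ is the pseudo-dimension of the loss class.

\paragraph{Rounds and Attempts}
In each round the algorithm chooses how many examples to draw from each source, based on the earlier rounds. Its \emph{sample complexity} is the maximum total number of examples drawn. It outputs an \emph{$\ell$-attempt predictor}, which is a randomized map from a prompt to a list of $\ell$ answers. The predictor does not see the verifier, and it errs on $(x,C)$ if no answer in its list lies in $C$. The algorithm is \emph{$(\eps,\delta)$-PAC} if, on every realizable instance, with probability at least $1-\delta$ its predictor has error at most $\eps$ on every source. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(dk/(\eps\delta))$.

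\section{Sample-Adaptivity Tradeoff with $\ell$ Attempts}

\subsection{Overview of Upper Bound}

\begin{thm}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper-informal}
Fix $\ell$. For $\ell\le r\le1/\eps$, there is an $r$-round $(\eps,\delta)$-PAC algorithm with $\ell$ attempts and sample complexity $\widetilde O((d+k+dk^{1/\ell}/r^{\ell+1})/\eps)$.
\end{thm}

The algorithm runs $\ell$ phases of $T\approx r/\ell$ rounds. Each phase is a call to Algorithm~\ref{alg:phase}.

\begin{algorithm2e}[ht]
\caption{$\PB$}\label{alg:phase}
\DontPrintSemicolon
\KwIn{Positive integers $T,b,n_1,\ldots,n_k$, alarm level $\beta\ge1/b$, logarithmic factor $\lambda$.}
Set $J=\lceil\log_2((d+k)\lambda)\rceil$ and $A_1=[k]$. Set $m_i=Tb$ and $S_i=\emptyset$ for all $i$.\;
As part of round $1$, draw a \emph{pool} $P_i$ and a \emph{twin} $Q_i$ from each $D_i$, both of size $n_i$. Let $e_i(p)$ be the expected number of errors of $h\sim p$ on $P_i$.\;
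\For{round $t=1,\ldots,T$}{
From each $D_i$, extend $S_i$ to $m_i$ examples and draw $b+\lceil3\lambda b\rceil$ new test examples.\;
Let $V_t$ be the set of hypotheses with no error on any $S_i$ or $Q_i$.\;
Let $p_t$ maximize $G_t(p)=\sum_{i\in A_t}\min\{e_i(p),\beta n_i/2\}$ over $p\in\Delta(V_t)$.\label{line:max}\;
Run $p_t$ on the test examples, drawing a hypothesis independently for each one.\;
For each $i$: if it errs on one of the first $b$ tests from $D_i$, and $m_i<2^JTb$, double $m_i$.\;
For each $i$: if its error rate on the other tests from $D_i$ is at least $2\beta$, source $i$ \emph{alarms}.\;
Let $A_{t+1}$ be $A_t$ without the sources that alarmed.\;
}
\KwOut{The mixtures $p_1,\ldots,p_T$ and the record of alarms.}
\end{algorithm2e}

The maximum in Line~\ref{line:max} exists because hypotheses have finitely many error patterns on the pools.

\paragraph{Technical Overview}
The doubling rule ensures that each source has a large error in only $\widetilde O(1)$ rounds. A vote could ignore these rounds. A random choice of round cannot, since one error of size $\beta$ contributes $\beta/T$. We may discard the rounds that contain an alarm, but an arbitrary consistent hypothesis could harm a new source in every round. So we must bound the number of sources that are \emph{ever} harmed.

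Line~\ref{line:max} does this. Its optimal value starts at $\widetilde O(d)$, because a hypothesis that fits all the twins makes few errors on the pools. The value never increases, since $V_t$ and $A_t$ shrink. Suppose that $L_i(p_t)\ge\beta$. Then the midpoint of $p_t$ and $p_{t+1}$ still has enough error to saturate the $i$-th term of $G_t$ in expectation. By concavity, removing this term lowers the optimum by about $\beta n_i$. It follows that the sources that ever alarm have total pool size $\widetilde O(d/\beta)$, \emph{regardless of $T$}.

The predictor picks one round from each phase. A given source has a large error in all $\ell$ chosen rounds with probability $\widetilde O(T^{-\ell})$, so we can afford $\beta\approx T^\ell\eps$. With pools of total size about $gd/\beta$, each phase shrinks by a factor of $g$ the set of sources that have alarmed in every phase so far. Each of the $k/g^\ell$ remaining sources spoils $\widetilde O(1)$ of the $T^\ell$ choices. Most choices survive if $g\approx k^{1/\ell}/T$, and the pools then cost $dk^{1/\ell}/(T^{\ell+1}\eps)$. Appendix~\ref{app:upper} gives the proof.

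\subsection{Overview of Lower Bound}

\begin{thm}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower-informal}
Fix $\ell$, and let $\eps\le(4\ell r)^{-\ell}/4$ and $d\ge\log_2(8\ell)$. For some class with $|\calH|\le2^d$, every $r$-round $(\eps,1/3)$-PAC algorithm with $\ell$ attempts has sample complexity $\widetilde\Omega((d+k+dk^{1/\ell}/r^{\ell+1})/\eps)$.
\end{thm}

The target is a secret vector divided into $m=4\ell r$ segments. An answer has $m$ symbols, and the correct $t$-th symbol is a random linear measurement of the first $t$ segments. A \emph{link} is a test that rejects an answer whose $t$-th symbol is right and whose next symbol is wrong. Each source carries each link with probability $\pi\approx k^{-1/\ell}$, and otherwise carries a fake test made from random symbols. Then any $\ell$ links are carried together by some source. If a fraction $\gamma\approx m^\ell\eps$ of the examples contain tests, a predictor that does not know the whole secret must fail on one of these sources.

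A link looks exactly like a fake until the segments that it measures are overdetermined. In each round the learner can therefore aim only at the next $\ell$ segments. Beyond them it samples blindly, and $M$ examples yield about $\pi\gamma mM$ genuine measurements in total. To gain a constant fraction of the segments in this way it needs $\pi\gamma mM\gtrsim d$, which is the claimed bound. Appendix~\ref{app:lower} gives the proof.

\section{Consequences}

\paragraph{Binary Classification}
A \emph{randomized vote of size $q$} draws $(h_1,\ldots,h_q)$ from a distribution on $\calH^q$ and predicts their majority. A vote of size one is a mixture of hypotheses.

\begin{cor}\label{cor:binary}
Fix $\ell$, and let $r\ge2\ell-1$, $d\ge\log_2(8\ell)$ and $\eps\le(4\ell r)^{-\ell}/4$. Consider realizable binary MDL by $r$-round $(\eps,1/3)$-PAC algorithms that output a randomized vote of size $2\ell-1$. The optimal sample complexity, in the worst case over classes of VC dimension at most $d$, is $\widetilde\Theta((d+k+dk^{1/\ell}/r^{\ell+1})/\eps)$.
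\end{cor}

\begin{proof}
A vote errs exactly when at least $\ell$ voters err, so the upper bound is Theorem~\ref{thm:upper} with $q=2\ell-1$. For the lower bound, take the class from Theorem~\ref{thm:lower}. View each example $z$ as an instance with label $0$, and each $h$ as the classifier $z\mapsto\mathbf 1[h\text{ errs on }z]$. This binary problem is realizable and has VC dimension at most $d$. The first $\ell$ voters of any vote give an $\ell$-attempt predictor for the original problem, and whenever it errs, so does the vote.
\end{proof}

The open question in~\cite{HMQ25} asks for an agnostic learner with $\widetilde O((d+k)/\eps^2)$ samples and polylogarithmically many rounds. Take $\ell=1$, $d=k$ and $\eps=k^{-1/4}$. The sample budget is then $\widetilde O(k^{3/2})$, while our lower bound is $\widetilde\Omega(k^{9/4})$. So no such learner exists for general losses. For binary classification, none exists that outputs a mixture of hypotheses, as the agnostic algorithm of~\cite{HMQ25} does. We make no claim about binary classification with unrestricted predictors.

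\paragraph{A Growing Number of Attempts}
The formal bounds also locate the point at which adaptivity becomes cheap.

\begin{cor}\label{cor:threshold}
Let $d=k$ and $\eps=1/k$. To learn with $\widetilde O((d+k)/\eps)$ samples in $\operatorname{polylog}k$ rounds, $\Theta(\sqrt{\log k/\log\log k})$ attempts are necessary and sufficient.
\end{cor}

\begin{proof}
For $\ell=\lceil\sqrt{\ln k/\ln\ln k}\rceil$ we have $k^{1/\ell}\le(\ln k)^\ell$, so Theorem~\ref{thm:upper} applies with $q=\ell$ and $r=\lceil\lambda^2\ln k\rceil$. Conversely, let $\ell\le\sqrt{\ln k}$ and $r=\operatorname{polylog}k$. Then $(4\ell r)^\ell=k^{o(1)}$, so Theorem~\ref{thm:lower} applies and forces $k^{1/\ell}\le(\log k)^{O(\ell)}$.
\end{proof}

\section{A Dichotomy for Families of Verifiers}

Call $\calC$ \emph{compact} if $\calY$ is a compact space and the members of $\calC$ are closed. Call it \emph{closed under conjunction} if $C\cap C'\in\calC$ for all $C,C'\in\calC$. Its \emph{Helly number} is the least $\eta\ge1$ such that every finite subfamily with empty intersection contains at most $\eta$ sets with empty intersection. It is infinite if there is no such $\eta$.

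Unique labels give $\eta=2$, and closed convex subsets of a ball in $\mathbb R^p$ give $\eta=p+1$. Boolean formulas over the bits of an unbounded string give $\eta=\infty$.

\begin{thm}\label{thm:helly}
Let $\calC$ be compact and closed under conjunction, with Helly number $\eta$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta<\infty$, there is an $(\eps,\delta)$-PAC algorithm with one attempt, $O(\eta\log(2k))$ rounds and sample complexity $\widetilde O(\eta^3(d+k)/\eps)$.
\item If $\eta=\infty$, Theorem~\ref{thm:lower} holds for every $\ell$ with answers in $\calY$ and verifiers in $\calC$.
\end{enumerate}
\end{thm}

With one attempt, near-optimal sample complexity for such a family therefore takes either $O(\log k)$ or $\widetilde\Theta(\sqrt k)$ rounds in the worst case. In the first case a centerpoint replaces the majority vote. In the second, $\calC$ can simulate arbitrary verifiers on any finite set. Appendix~\ref{app:helly} gives the proof.

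\section{Discussion}

On-demand sampling can require polynomially many rounds even without noise. In the realizable setting, the number of rounds depends on how the hypotheses from different rounds can be combined: by a random choice, by a short list, or by a large vote. Our results concern samples and rounds, and we have not tried to make the algorithm computationally efficient. The quantitative role of a finite Helly number also remains to be determined.

\begin{openquestion}
Let the verifiers be the closed convex subsets of a ball in $\mathbb R^p$. As a function of $p$ and $k$, how many rounds are needed for sample complexity $\widetilde O((d+k)/\eps)$ with one attempt?
\end{openquestion}

\appendix

\section{Upper Bound}\label{app:upper}

We prove a statement that covers both lists ($q=\ell$) and votes ($q=2\ell-1$).

\begin{thm}[Formal version of Theorem~\ref{thm:upper-informal}]\label{thm:upper}
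There is an absolute constant $K$ for which the following holds. Let $\ell\le q\le2\ell$ and $q\le r\le1/\eps$. Put $\lambda=K\ell^2\ln(4dk/(\eps\delta))$ and $R=r/\lambda^2$. There is an $r$-round algorithm with sample complexity
\[
\frac{\lambda^{O(1)}}{\eps}\left((d+k)(1+R^{-\ell})+\frac{dk^{1/\ell}}{R^{\ell+1}}\right)
\]
that, with probability at least $1-\delta$, outputs a distribution $\mu$ on $\calH^q$ such that for every $i\in[k]$,
\[
\Pr_{(h_1,\ldots,h_q)\sim\mu,\ z\sim D_i}[\text{at least $\ell$ of }h_1,\ldots,h_q\text{ err on }z]\le\eps .
\]
\end{thm}

The proof rests on the following guarantee for one phase.

\begin{lem}[One Phase]\label{lem:phase}
There is an absolute constant $c_0\ge1$ for which the following holds. If $b\beta\ge1$ and $\lambda\ge\ln(8dkTb\max_in_i/\delta)$, then with probability at least $1-\delta$, Algorithm~\ref{alg:phase} has these properties.
\begin{enumerate}[label=(\alph*)]
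\item If source $i$ alarms in round $t$, then $L_i(p_t)\ge\beta$. Otherwise $L_i(p_t)\le4\beta$.
\item For every $i$, $\sum_{t=1}^T\min\{1,bL_i(p_t)\}\le c_0\lambda$.
\item It draws at most $2\sum_in_i+c_0(d+k)Tb\lambda^2$ examples.
\item The set $F$ of sources that ever alarm satisfies $\sum_{i\in F}n_i\le c_0d\lambda^2/\beta$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper} assuming Lemma~\ref{lem:phase}]
Set $T=\lfloor r/q\rfloor$, $\Lambda=c_0\lambda$, $\rho=T/(4\Lambda)$, and
\[
\beta=\frac{\eps\rho^\ell}{16},\qquad
b=\left\lceil\frac{4q\Lambda}{T\eps}+\frac1\beta\right\rceil,\qquad
W=\frac{c_0d\lambda^2}{\beta},\qquad
g=1+\frac{(2qk)^{1/\ell}}{\rho}.
\]
Run Algorithm~\ref{alg:phase} $q$ times in succession, on fresh data. In each phase use $n_i=\lceil Wg^{1+u_i}/k\rceil$, where $u_i$ is the smaller of $\ell-1$ and the number of earlier phases in which $i$ alarmed. This takes $qT\le r$ rounds.

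Since $T\le1/\eps$ and $1/\rho\le4\Lambda$, in every phase
\[
\ln\bigl(8qdkTb\max_in_i/\delta\bigr)=O\bigl(\ln(4dk/(\eps\delta))+\ell\ln(4\Lambda)\bigr).
\]
This is at most $\lambda$ for large $K$, because $\ell\le\sqrt{\lambda/K}$ and $\ln(4\Lambda)\le2\sqrt{c_0\lambda}$. So Lemma~\ref{lem:phase} applies to each phase, conditionally on the earlier ones, with failure probability $\delta/q$. Assume that its conclusions hold in all phases.

Write $p^j_t$ for the mixture from round $t$ of phase $j$. Call a tuple $(t_1,\ldots,t_q)\in[T]^q$ \emph{spoiled} if some source alarms in round $t_j$ of phase $j$ for at least $\ell$ values of $j$. The distribution $\mu$ picks a uniformly random unspoiled tuple and draws $h_j\sim p^j_{t_j}$ for each $j$.

\paragraph{Few Tuples Are Spoiled}
Let the tuple be uniform in $[T]^q$. Fix $i$ and put $v_j=L_i(p^j_{t_j})$. The $v_j$ are independent. By (b), $\Pr[v_j\ge1/b]\le\Lambda/T$ and $\Ex\min\{v_j,1/b\}\le\Lambda/(Tb)$. Let $N$ be the number of $\ell$-element sets $I\subseteq[q]$ with $v_j\ge1/b$ for all $j\in I$. Then
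\begin{equation}\label{eq:N}
\Ex N\le\binom q\ell(\Lambda/T)^\ell\le\rho^{-\ell}.
\end{equation}
By (a), an alarm implies error at least $\beta\ge1/b$. So source $i$ spoils at most a $\rho^{-\ell}$ fraction of the tuples.

A source spoils nothing unless it alarms in at least $\ell$ phases. In the $\ell$-th such phase it has $n_i\ge Wg^\ell/k$. By (d), there are at most $qk/g^\ell\le\rho^\ell/2$ such sources. Hence at least half of the tuples are unspoiled.

\paragraph{Error}
Fix $i$ and an unspoiled tuple. If $\ell$ hypotheses err, then either some $h_j$ with $v_j<1/b$ errs, or all $h_j$ with $j\in I$ err for one of the sets $I$ counted by $N$. For a given $I$, the latter has probability at most $\min_{j\in I}v_j$. This is at most $4\beta$ by (a), because the tuple is unspoiled. The failure probability is thus at most $\sum_j\min\{v_j,1/b\}+4\beta N$. Conditioning a uniform tuple on being unspoiled at most doubles the mean of this quantity. By~\eqref{eq:N}, the failure probability under $\mu$ is at most
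\[
2\left(\frac{q\Lambda}{Tb}+4\beta\rho^{-\ell}\right)\le\eps .
\]

\paragraph{Sample Complexity}
Before rounding, the pool sizes initially sum to $gW$. By (d), each phase increases this sum by at most $gW$. So $\sum_in_i\le k+qgW$ in every phase. Using $T=4\Lambda\rho\le1/\eps$ and $(2q)^{1/\ell}\le4$, we have
\[
Tb=O\left(\frac{q\Lambda(1+\rho^{-\ell})}{\eps}\right),\qquad
gW=O\left(\frac{d\lambda^2}{\eps}\Bigl(\rho^{-\ell}+\frac{k^{1/\ell}}{\rho^{\ell+1}}\Bigr)\right).
\]
For large $K$ we have $q\le\lambda$ and $\rho\ge r/(8q\Lambda)\ge R$. Summing (c) over the phases gives the stated bound. The algorithm stops if it is about to exceed this bound, so the bound holds on every run.
\end{proof}

\begin{rem}\label{rem:eps}
With $T=\lceil4\Lambda(4/\eps)^{1/\ell}\rceil$ we have $4\beta\ge1$, so the bound $v_j\le4\beta$ is automatic. We may then take $n_i=1$ and keep all tuples. Thus, for fixed $\ell$, $\widetilde O(\eps^{-1/\ell})$ rounds always suffice for sample complexity $\widetilde O((d+k)/\eps)$.
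\end{rem}

\subsection{Concentration Lemmas}

The first lemma is the classical double-sampling bound~\cite{BEHW89}. We include the argument because our examples are not identically distributed.

\begin{lem}\label{lem:vc}
Let $z_1,\ldots,z_N$ be independent examples, and let $z_1',\ldots,z_N'$ be independent copies of them. Put $u=d\log_2(2N+1)+\log_2(1/\delta)+4$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\calH$ that err on none of the $z_j$:
\begin{enumerate}[label=(\roman*)]
\item $h$ errs on fewer than $u$ of the $z_j'$;
\item $\sum_j\Pr[h\text{ errs on }z_j']<2u$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the unordered pairs $\{z_j,z_j'\}$. By Sauer's lemma there are at most $(2N+1)^d$ error patterns on them. Under independent random swaps, each pattern violates (i) with probability at most $2^{-u}$. So (i) fails with probability at most $\delta/16$. If some $h$ violates (ii), then by Chebyshev's inequality and $2u\ge8$ it violates (i) with conditional probability at least $1/2$. So (ii) fails with probability at most $\delta/8$.
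\end{proof}

\begin{lem}\label{lem:mart}
Let $X_1,\ldots,X_N\in[0,1]$ be adapted to a filtration, with conditional means $\mu_1,\ldots,\mu_N$. Each of the inequalities $\sum X_j\le2\sum\mu_j+\ln(1/\delta)$ and $\sum\mu_j\le2\sum X_j+2\ln(1/\delta)$ holds with probability at least $1-\delta$.
\end{lem}

\begin{proof}
By convexity, $\exp(\sum X_j-(e-1)\sum\mu_j)$ and $\exp((1-1/e)\sum\mu_j-\sum X_j)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:trunc}
Let $X$ be a sum of independent variables in $[0,1]$, let $a>0$, and put $\xi=\min\{\Ex X,a\}-\min\{X,a\}$. Then $\Ex\exp((\xi-a/4)/4)\le2$.
\end{lem}

\begin{proof}
If $\Ex X>a$, scaling $X$ down to have mean $a$ can only increase $\xi$. So assume $\Ex X\le a$. The Chernoff bound gives, for $u\ge0$,
\[
\Pr[\xi>a/4+u]\le\exp\left(-\frac{(a/4+u)^2}{2a}\right)\le e^{-u/2}.
\]
The expectation is therefore at most $1+\int_0^\infty\frac14e^{u/4}e^{-u/2}\,du=2$.
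\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase}}

\begin{proof}
View each $S_i$ as a prefix of an infinite stream drawn in advance. The sets $V_t$ are decreasing and contain $h^\star$. We use eight events, each with failure probability at most $\delta/8$.

\paragraph{Consistent Hypotheses}
Lemma~\ref{lem:vc} gives three of the events. For all $t$ and all $h\in V_t$,
\begin{align}
\textstyle\sum_ie_i(h)&=O(d\lambda),\label{eq:pool}\\
\textstyle Tb\sum_iL_i(h)&=O(d\lambda),\label{eq:base}\\
\textstyle\sum_im_{t,i}L_i(h)&=O((d+k)\lambda),\label{eq:all}
\end{align}
where $m_{t,i}=|S_i|$ in round $t$. Equation~\eqref{eq:pool} is part (i) for the twins and the pools. Equation~\eqref{eq:base} is part (ii) for the first $Tb$ examples of each stream. Equation~\eqref{eq:all} is part (ii) with a union bound over the $(J+1)^k$ possible vectors of lengths. By linearity, all three also hold for $p_t$.

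\paragraph{Part (a)}
The alarm test uses at least $3\lambda b\ge3\lambda/\beta$ fresh examples. By the Chernoff bound, it violates (a) with probability at most $e^{-\lambda}$. Take a union bound over the $kT$ tests.

\paragraph{Part (b)}
In a round with $m_{t,i}<2^JTb$, the conditional probability of doubling $m_i$ is $1-(1-L_i(p_t))^b$. This lies between $\frac12\min\{1,bL_i(p_t)\}$ and $bL_i(p_t)$. There are at most $J=O(\lambda)$ doublings of $m_i$. By Lemma~\ref{lem:mart} and a union bound over $i$, these rounds contribute $O(\lambda)$ to the sum in (b). In any other round, \eqref{eq:all} and $2^J\ge(d+k)\lambda$ give $bL_i(p_t)=O(1/T)$.

\paragraph{Part (c)}
By~\eqref{eq:all}, the conditional means of all increments of the $m_i$ sum to at most
\[
\sum_{t,i}m_{t,i}\,bL_i(p_t)=O((d+k)Tb\lambda).
\]
Each increment is at most $2^JTb=O((d+k)Tb\lambda)$. After rescaling, Lemma~\ref{lem:mart} bounds their total by $O((d+k)Tb\lambda^2)$. The initial training sets and the tests use $O(kTb\lambda)$ examples. The pools and twins use $2\sum_in_i$.

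\paragraph{Part (d): Schedules}
Let $F_t=A_t\setminus A_{t+1}$ be the set of sources whose first alarm is in round $t$. The \emph{schedule} of a run lists its doublings and its first alarms, each with its source and round. By~\eqref{eq:base}, $\sum_{t,i}bL_i(p_t)=O(d\lambda)$. Hence there are $O(d\lambda)$ alarms by (a), and $O(d\lambda)$ doublings by Lemma~\ref{lem:mart}. So the schedule belongs to the fixed set $\Omega$ of all schedules with at most $E=O(d\lambda)$ entries, and $|\Omega|\le(2kT+1)^E=e^{O(d\lambda^2)}$.

Fix any schedule in $\Omega$, without conditioning on its occurrence. It specifies the sets $A_t$ and $F_t$ and the lengths $m_{t,i}$. It therefore defines $V_t$ as a function of the streams and twins alone, and $G_t$ as a function of the pools indexed by $A_t$. Put $a_i=\beta n_i/2$ and
\[
\widetilde G_t(p)=G_{t+1}(p)+\sum_{i\in F_t}\min\{n_iL_i(p),a_i\}.
\]
This is $G_t$ with the pools in $F_t$ replaced by their populations. By a fixed rule, choose $p_t^\circ\in\Delta(V_t)$ that maximizes $\widetilde G_t$ to within $1/T$. It depends only on the streams, the twins and the pools indexed by $A_{t+1}$. For $i\in F_t$, define
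\[
\xi_i=\min\{n_iL_i(p_t^\circ),a_i\}-\min\{e_i(p_t^\circ),a_i\}.
\]

Reveal first the streams, the twins and the pools in $A_{T+1}$. Then reveal the pools in $F_T,F_{T-1},\ldots,F_1$, in this order. When we reach $F_t$, the mixture $p_t^\circ$ is already determined, and the pools in $F_t$ are independent of each other and of everything revealed. By Lemma~\ref{lem:trunc}, with $F=\bigcup_tF_t$,
\[
\Ex\exp\Bigl(\tfrac14\sum_{i\in F}(\xi_i-a_i/4)\Bigr)\le2^{|F|}\le2^E.
\]
By Markov's inequality and a union bound, every schedule in $\Omega$ satisfies
\begin{equation}\label{eq:xi}
\sum_{i\in F}\xi_i\le\frac14\sum_{i\in F}a_i+O(d\lambda^2).
\end{equation}
In particular, this holds for the schedule of the actual run.

\paragraph{Part (d): The Potential}
Let $p_{T+1}$ maximize $G_{T+1}$ over $\Delta(V_T)$. Put $\Phi_t=G_t(p_t)$ and $\alpha_t=\sum_{i\in F_t}a_i$. For $t\le T$, the midpoint $\bar p=(p_t+p_{t+1})/2$ lies in $\Delta(V_t)$. For $i\in F_t$, part (a) gives $L_i(\bar p)\ge\beta/2$, so $n_iL_i(\bar p)\ge a_i$. The function $G_{t+1}$ is concave, and $G_{t+1}(p_t)\ge\Phi_t-\alpha_t$. Therefore
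\[
\widetilde G_t(\bar p)\ge\tfrac12(\Phi_t-\alpha_t)+\tfrac12\Phi_{t+1}+\alpha_t .
\]
On the other hand, $p_t$ maximizes $G_t$, so
\[
\Phi_t\ge G_t(p_t^\circ)=\widetilde G_t(p_t^\circ)-\sum_{i\in F_t}\xi_i\ge\widetilde G_t(\bar p)-\frac1T-\sum_{i\in F_t}\xi_i .
\]
Together these give $\alpha_t\le\Phi_t-\Phi_{t+1}+2/T+2\sum_{i\in F_t}\xi_i$. Now sum over $t$. We have $\Phi_{T+1}\ge0$, and $\Phi_1=O(d\lambda)$ by~\eqref{eq:pool}. With~\eqref{eq:xi} we obtain
\[
\sum_{i\in F}a_i\le\frac12\sum_{i\in F}a_i+O(d\lambda^2).
\]
Since $a_i=\beta n_i/2$, this proves (d).
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{thm}[Formal version of Theorem~\ref{thm:lower-informal}]\label{thm:lower}
Let $k,\ell,r\ge1$, $m=4\ell r$, $\eps\le m^{-\ell}/4$ and $d\ge\log_2(8\ell)$. There are finite sets $\calX,\calY$ and a class with $|\calH|\le2^d$ such that, with all subsets of $\calY$ allowed as verifiers, every $r$-round $(\eps,1/3)$-PAC algorithm with $\ell$ attempts has sample complexity
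\[
\Omega\left(\frac1\eps\left(\frac{d}{\log(8\ell)}+k+\frac{dk^{1/\ell}}{m^{\ell+1}\log^2(dk/\eps)}\right)\right).
\]
The implied constant is absolute.
\end{thm}

It suffices to give one hard class for the first two terms and another for the third. In both cases we draw the instance at random and show that the algorithm succeeds with probability less than $2/3$. By averaging, we may fix the algorithm's coins. Its predictor may still be randomized. Let $M$ be its sample complexity.

\subsection{The First Two Terms}

This part is standard. Let $d'=\lfloor d/\log_2(8\ell)\rfloor$, $\calX=[d']$, $\calY=[8\ell]$ and $\calH=\calY^\calX$. Draw $h^\star\in\calH$ and $i^\star\in[k]$ uniformly. All sources have uniform prompts. With probability $4\eps$, source $i^\star$ supplies the verifier $\{h^\star(x)\}$. Every other verifier is $\calY$.

Suppose that $M\le\max\{d',k\}/(32\eps)$. The expected number of singleton verifiers seen is at most $4\eps M$. Also, a run that sees only the verifier $\calY$ is independent of $i^\star$, so the probability of seeing any singleton is at most $4\eps M/k$. The expected fraction of prompts whose answer is revealed is thus at most $4\eps M/\max\{d',k\}\le1/8$. On any other prompt, the list contains $h^\star(x)$ with probability at most $1/8$. So the predictor's hit rate has mean at most $1/4$. Error at most $\eps$ on $D_{i^\star}$ requires a hit rate of at least $3/4$, which has probability at most $1/3$.

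\subsection{Hard Instance for the Third Term}

Set
\[
c=\lceil\log_2(100dk/\eps^3)\rceil,\quad
s=\Bigl\lfloor\frac d{mc}\Bigr\rfloor,\quad
\gamma=4m^\ell\eps\le1,\quad
\pi=\min\{1,4\ln(10m)\,k^{-1/\ell}\}.
\]
If $s=0$ or $k\le\ell$, the third term is dominated by the first two. So assume $s\ge1$ and $k>\ell$. We show that the algorithm fails if
\begin{equation}\label{eq:M}
M\le\frac{s}{80\pi\gamma}.
\end{equation}
This gives the third term, since $s\ge d/(2mc)$ and $m\le1/\eps$.

Let $\bbF$ be the field with $2^c$ elements. By~\eqref{eq:M} we have $M\le dk/\eps$, so $|\bbF|\ge100Mm^2$. Also $|\bbF|\ge100(\ell+1)$. For a \emph{level} $t\in[m]$, let $U_t\subseteq\bbF^{ms}$ be the subspace of vectors supported on the first $ts$ coordinates. Let $\calX=U_1\times\cdots\times U_m$ and $\calY=\bbF^m$. The class consists of the hypotheses
\[
h_\kappa(x)=(\langle x_1,\kappa\rangle,\ldots,\langle x_m,\kappa\rangle),\qquad\kappa\in\bbF^{ms},
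\]
so $|\calH|=2^{cms}\le2^d$.

Source $i$ divides $[m]$ into \emph{blocks} by cutting between $t$ and $t+1$ whenever $t\equiv i\pmod{\ell+1}$. Each block is an interval of at most $\ell+1$ levels. Blocks of different sources are regarded as distinct.

\begin{defn}[Hard instance]\label{def:hard}
Draw $\kappa$ uniformly and put $h^\star=h_\kappa$. Each block containing level $1$ is \emph{genuine}. Every other block is independently genuine with probability $\pi$, and \emph{fake} otherwise. Let $\sigma$ record these choices.

An example from $D_i$ has a uniform prompt $x$. With probability $1-\gamma$ its verifier is $\calY$. Otherwise it is \emph{informative}, and we generate $a\in\bbF^m$ as follows. If $t$ is in a genuine block of source $i$, then $a_t=h^\star(x)_t$. If not, $a_t$ is drawn independently and uniformly from $\bbF\setminus\{h^\star(x)_t\}$. The verifier accepts $y$ if and only if $y_1=a_1$ and, on each block of source $i$, $y$ agrees with $a$ either everywhere or nowhere.
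\end{defn}

The answer $h^\star(x)$ agrees with $a$ everywhere on genuine blocks and nowhere on fake ones. So the instance is realizable. The next lemma shows that a good predictor must often produce exactly this answer.

\begin{lem}\label{lem:cover}
With probability at least $0.9$ over $\sigma$, the following holds for every $\kappa$. Any $\ell$-attempt predictor with error at most $\eps$ on all sources includes $h^\star(x)$ in its list with probability more than $1/2$, for uniform $x$.
\end{lem}

\begin{proof}
Say that source $i$ \emph{covers} $(t_1,\ldots,t_\ell)\in[m-1]^\ell$ if each pair $\{t_j,t_j+1\}$ lies within a genuine block of $i$. Some residue modulo $\ell+1$ differs from all the $t_j$. At least $k/(2(\ell+1))$ sources have this residue, and they cover the tuple independently, each with probability at least $\pi^\ell$. If $\pi=1$, every tuple is covered. Otherwise $4^\ell\ge2\ell(\ell+1)$ gives
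\[
\frac{\pi^\ell k}{2(\ell+1)}\ge\ell\ln(10m)\ge\ln(10m^\ell).
\]
So with probability at least $0.9$, every tuple $\tau$ is covered by some source $i(\tau)$.

Fix $x$ and a list that omits $h^\star(x)$. An answer with a wrong first symbol is rejected by every informative example with prompt $x$. Every other answer in the list is right at some level $t$ and wrong at level $t+1$. Collect these levels into a tuple $\tau$, padding it if necessary. Every informative example of source $i(\tau)$ with prompt $x$ then rejects the whole list. All sources have the same distribution of prompts, so
\[
\sum_{\tau\in[m-1]^\ell}(\text{error on }D_{i(\tau)})\ge\gamma\Pr[\text{the list omits }h^\star(x)].
\]
The left side is at most $m^\ell\eps=\gamma/4$, which proves the claim.
\end{proof}

\subsection{The Progress Measure}

We give the algorithm the vector $a$ along with each informative example. In the \emph{ideal experiment}, each $a_t$ in a fake block is uniform on all of $\bbF$, and the algorithm is still limited to $M$ examples. This changes the joint law of $\kappa$, $\sigma$ and the transcript by at most $Mm/|\bbF|\le0.01$ in total variation. We work in the ideal experiment until the last step of the proof. Let $\calT_j$ be the transcript of the first $j$ rounds.

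A \emph{measurement at level $t$} is an equation $\langle x_t,\kappa\rangle=a_t$ from an informative example whose source has $t$ in a genuine block. Its \emph{vector} is $x_t\in U_t$. Let $Y_j$ be the span of the vectors of all measurements in the first $j$ rounds.

Call a level $f$ \emph{clean after round $j$} if the vectors of the measurements at levels above $f$ in the first $j$ rounds are linearly independent modulo $U_f$. Level $m$ is always clean. Define $f_0=1$ and, for $j\ge1$,
\[
g_j=\min\{m,f_{j-1}+\ell\},\qquad f_j=\min\{f\ge g_j: f\text{ is clean after round }j\}.
\]
The \emph{frontier} $f_j$ is a function of $\calT_j$ and $\sigma$. A measurement in round $j$ is \emph{blind} if its level exceeds $g_j$. Let $Z$ be the total number of blind measurements.

\begin{lem}[Blocks above the Frontier Are Hidden]\label{lem:hidden}
$\Ex Z\le\pi\gamma mM$.
\end{lem}

\begin{proof}
We first show that for $j\ge0$, every block $B$ lying entirely above level $f$ satisfies
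\begin{equation}\label{eq:posterior}
\Pr[B\text{ is genuine}\mid\calT_j,\ f_j=f]\le\pi .
\end{equation}
We may assume $\pi<1$. Fix a transcript $\calT_j$. If it contains $N$ measurements under $\sigma$, then
\begin{equation}\label{eq:likelihood}
\Pr[\calT_j\mid\sigma]=w(\calT_j)\cdot|\bbF|^{N}\cdot\Pr_\kappa[\kappa\text{ satisfies all $N$ measurements}],
\end{equation}
where $\kappa$ is uniform and $w(\calT_j)$ does not depend on $\sigma$. Indeed, given $\kappa$ and $\sigma$, each fake symbol contributes a factor $1/|\bbF|$, and each genuine symbol contributes the indicator of its equation.

Suppose that under $\sigma$ the block $B$ is genuine and $f_j=f$. Let $\sigma'$ be $\sigma$ with $B$ made fake. This only removes measurements above $f$, so $f$ is clean after round $j$ under both $\sigma$ and $\sigma'$.

\emph{The likelihood is unchanged.} The measurements at levels up to $f$ involve only the first $fs$ coordinates of $\kappa$. Given these coordinates, the higher measurements hold independently with probability $1/|\bbF|$ each, because $f$ is clean. Their contribution to~\eqref{eq:likelihood} is therefore $1$ under both $\sigma$ and $\sigma'$.

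\emph{The frontier is unchanged.} Let $f'\le f$ and $j'\le j$. Consider a linear dependence modulo $U_{f'}$ among measurement vectors from the first $j'$ rounds. Reducing it modulo $U_f$ shows that it uses no measurement above $f$. So whether $f'$ is clean after round $j'$ is decided by the measurements at levels up to $f$, which are the same under $\sigma$ and $\sigma'$. By induction, $f_1,\ldots,f_j$ are the same too.

The map $\sigma\mapsto\sigma'$ is injective and multiplies the prior probability by $(1-\pi)/\pi$. Hence
\[
\Pr[\calT_j,\ f_j=f,\ B\text{ genuine}]\le\frac\pi{1-\pi}\Pr[\calT_j,\ f_j=f,\ B\text{ fake}],
\]
which gives~\eqref{eq:posterior}.

Now condition on $\calT_{j-1}$ and $f_{j-1}$. This fixes the requests of round $j$. Blocks have at most $\ell+1$ levels, so a block containing a level above $g_j$ lies entirely above $f_{j-1}$. Each requested example is informative with probability $\gamma$, independently of $\sigma$. By~\eqref{eq:posterior}, it yields at most $\pi\gamma m$ blind measurements in expectation. Summing over the at most $M$ examples proves the lemma.
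\end{proof}

Order the measurements by the time of their example, and then by level. Consider a measurement at level $t$, and let $Y$ be the span of the vectors of all earlier ones. Call it \emph{degenerate} if, for some $f\in[m]$, its vector lies in $Y+U_f$ although $U_t\not\subseteq Y+U_f$. Given $\sigma$ and the past, its vector is uniform in $U_t$, so it is degenerate with probability at most $m/|\bbF|$. There are at most $Mm$ measurements. Hence none is degenerate with probability at least $0.99$.

\begin{lem}[Advancing the Frontier Is Costly]\label{lem:advance}
If no measurement is degenerate, then $\dim Y_r\le(1+\ell r)s+2Z$.
\end{lem}

\begin{proof}
Fix $j$, and let $f\ge g_j$ be the largest level with $U_f\subseteq Y_j+U_{g_j}$. Then $f$ is clean after round $j$. Otherwise, some measurement at a level $t>f$ would have its vector in the span of $U_f$ and the earlier vectors. Since it is not degenerate, we would get $U_t\subseteq Y_j+U_f\subseteq Y_j+U_{g_j}$, contrary to the choice of $f$.

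Thus $f_j\le f$, and so $U_{f_j}\subseteq Y_j+U_{g_j}$. Since $f_j$ is clean, a combination of measurement vectors that lies in $U_{f_j}$ uses no level above $f_j$. Hence $U_{f_j}$ is spanned by $U_{g_j}$ and the vectors at levels in $(g_j,f_j]$ from the first $j$ rounds. There are therefore at least $(f_j-g_j)s$ such measurements. All of them are blind, because $g_1\le\cdots\le g_j$.

The intervals $(g_j,f_j]$ are disjoint, so $\sum_j(f_j-g_j)\le Z/s$. It follows that $g_r\le1+\ell r+Z/s$. Every measurement above $g_r$ is blind, so $\dim Y_r\le g_rs+Z\le(1+\ell r)s+2Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to rule out~\eqref{eq:M}. Under it, Lemma~\ref{lem:hidden} gives $\Ex Z\le ms/80$, so $Z\le ms/8$ with probability at least $0.9$. Since $1+\ell r\le m/2$, Lemma~\ref{lem:advance} shows that $\dim Y_r\le3ms/4$ with probability at least $0.89$.

Condition on any $\sigma$ and $\calT_r$ with $\dim Y_r<ms$. The predictor is now fixed, and $\kappa$ is uniform among the solutions of the measurements. A fresh uniform prompt has $x_m\in Y_r$ with probability at most $1/|\bbF|$. If $x_m\notin Y_r$, then $\langle x_m,\kappa\rangle$ is uniform in $\bbF$. So the list contains $h^\star(x)$ with probability at most $(\ell+1)/|\bbF|\le0.01$, on average over $\kappa$. By Markov's inequality, this hit rate exceeds $1/2$ with probability at most $0.02$ over $\kappa$.

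In the ideal experiment, the hit rate therefore exceeds $1/2$ with probability at most $0.11+0.02$. On the instance of Definition~\ref{def:hard}, this probability is at most $0.14$. By Lemma~\ref{lem:cover}, the algorithm succeeds with probability at most $0.24<2/3$.
\end{proof}

\section{Proof of the Dichotomy}\label{app:helly}

\begin{proof}[Proof of Theorem~\ref{thm:helly}(a)]
We use the reweighting scheme of~\cite{CZZ18,NZ18}, followed by a centerpoint. Let $T=\lceil8\eta\log_2(2k)\rceil$ and $\tau=\eps/(2\eta)$. Start with weight $1$ on each source.

In round $t$, draw $\widetilde O(d\eta/\tau)$ examples from the weighted mixture of the sources, and choose $h_t\in\calH$ with no error on them. By Lemma~\ref{lem:vc}, its error on the mixture is at most $\tau/(16\eta)$. In the same round, draw $\widetilde O(1/\tau)$ test examples from each source. Use them to \emph{mark} every source with $L_i(h_t)>\tau$ and none with $L_i(h_t)<\tau/4$. Double the weights of the marked sources. These guarantees hold in all rounds with probability at least $1-\delta$, using $\widetilde O(\eta^3(d+k)/\eps)$ examples. Here $\widetilde O$ also hides factors of $\log\eta$.

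By Markov's inequality, the marked sources carry at most a $1/(4\eta)$ fraction of the weight in each round. A source that is marked $u$ times therefore satisfies $2^u\le k(1+1/(4\eta))^T$, and so
\[
u\le\log_2k+\frac{T}{4\eta\ln2}\le\frac T{2\eta}.
\]

For a prompt $x$, consider the verifiers in $\calC$ that reject fewer than $T/\eta$ of the answers $h_1(x),\ldots,h_T(x)$. Any $\eta$ or fewer of them accept a common answer. By the definition of $\eta$ and compactness, all of them accept a common answer, and the predictor outputs one.

If the predictor errs on an example from $D_i$, then at least $T/\eta$ of the $h_t$ err on it. At least $T/(2\eta)$ of these come from rounds in which $i$ was not marked. The expected number of errors from such rounds is at most $T\tau$. By Markov's inequality, the predictor's error is at most $2\eta\tau=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}(b)]
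Identify the answer set of the hard class in Theorem~\ref{thm:lower} with $[n]$. Since $\eta=\infty$, there is an inclusion-minimal family $C_1,\ldots,C_{n'}\in\calC$ with empty intersection and $n'>n$. By minimality, for each $j$ there is an answer $y_j$ that lies in all of these sets except $C_j$.

Replace each answer $j\in[n]$ by $y_j$. Replace each verifier $S\subseteq[n]$ by
\[
\widetilde S=\bigcap_{j\in[n']\setminus S}C_j\in\calC .
\]
Then $y_j\in\widetilde S$ if and only if $j\in S$. So realizability is preserved. The new class has at most $2^d$ hypotheses, and hence dimension at most $d$.

For any answer $y\in\calY$, let $j(y)$ be the least index with $y\notin C_{j(y)}$. If $y\in\widetilde S$, then $j(y)\in S$. Given a predictor for the new problem, replace each answer $y$ in its list by $\min\{j(y),n\}$. The result is a predictor for the original problem with no larger error on any source. Every algorithm for $\calC$ thus yields one for the hard class with the same numbers of samples, rounds and attempts.
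\end{proof}

\end{document}
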